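# The exact moment order for Fisher's subspace in elliptical mixtures with proportional scatters and more noise than signal dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mixture of $k$ elliptical distributions in $\mathbb R^p$ with proportional scatter matrices, unknown and possibly different radial laws, and centres spanning $q$ dimensions. For some weights, the eigenvectors of the kurtosis matrix miss Fisher's linear discriminant subspace. For $p>2q$ we determine the least moment order that identifies this subspace in every such mixture for which those moments exist. It is $2\lceil k/q\rceil$ or one less, according to an explicit rule, and it is attained by the leading eigenvectors of a $p\times p$ matrix. In this range, moments up to order four always suffice if and only if $k\le 2q$. For normal groups with a common covariance matrix, the same order is exact for all $p>q$. When moments of twice the order exist, the sample eigenvectors are $\sqrt n$-consistent.

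*AMS subject classifications:* 62H30, 62H12

*Keywords:* Cluster analysis; Elliptical mixture; Fisher subspace; Kurtosis matrix; Moment identifiability

## 1. Introduction

When a sample in $\mathbb R^p$ comes from $k$ groups of a common shape, the differences in location between the groups are contained in Fisher's linear discriminant subspace, whose dimension $q$ is at most $k-1$. This subspace is the natural place to look for clusters. Its definition uses the group labels, however, so a cluster analysis has to find it from the mixture distribution alone.

Peña, Prieto and Viladomat [12] proposed the eigenvectors of a kurtosis matrix for this purpose. For elliptical groups with proportional scatter matrices, their Theorem 1 shows that the $p-q$ uninformative directions share one eigenvalue. Tyler et al. [15] proved this for any pair of affine equivariant scatter matrices. Fisher's subspace is then recovered provided that none of the other $q$ eigenvalues takes the same value. This condition can fail, as is noted in [12], and Becquart et al. [2] study its failure for more than two groups. For two groups, skewness can be used instead of kurtosis or together with it [11,13].

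It is natural to ask how many moments are needed to exclude every such failure. For normal groups with a common covariance matrix, Agostini et al. [1] study identifiability at generic parameters. For arbitrary parameters, the best results we know are those of Do and Dao [5, Theorem 11.7] and Bui [3, Corollary 3]. They show that order $2k$ identifies the span of the means and the whole mixture respectively, and that no lower order works for all $k$-component mixtures. The univariate version goes back to Lindsay [10]; see also [16]. These results rely on normality, and their lower bounds use collinear centres.

We find the exact order as a function of both $k$ and $q$, and we allow each group its own unknown radial law. Put $r=\lceil k/q\rceil-1$ and

$$
m^*(k,q)=\begin{cases}2r+1&\text{if } k-qr\le\min(r,\,q-1),\\ 2r+2&\text{otherwise.}\end{cases}\tag{1}
$$

For $p>2q$, we construct from the moments up to order $m^*$ a matrix whose $q$ leading eigenvectors give Fisher's subspace, with no exceptional weights or centres. No function of the moments of lower order can do this, even for normal groups. The order $2k$ is thus needed only when $q=1$, and order four is enough for as many as $2q$ groups. For normal groups with a common covariance matrix, the condition $p>2q$ can be relaxed to $p>q$. For general elliptical groups we show that it cannot be relaxed to $p\ge q+d$ for any fixed $d$.

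Section 2 defines the matrices. Section 3 states the results on recovery, sharpness and estimation, Section 4 works out particular cases, and Section 5 lists what remains open. The proofs are in the appendices.

## 2. Matrices based on higher moments

Let $X$ have mean $\mu$ and nonsingular covariance matrix $\Sigma$, and let $Z=\Sigma^{-1/2}(X-\mu)$. The kurtosis matrix used in [12] is $K=E(Z^TZZZ^T)$. It retains only one contraction of the fourth moments. We use two matrices that draw on all moments up to an order $m\ge3$. A homogeneous polynomial is given the Frobenius norm of its symmetric coefficient tensor, and $\partial_a$ denotes the derivative along $a$.

The first is the usual Gram matrix of the cumulants. If $\kappa_j(t)$ is the $j$th cumulant of $t^TZ$, define the symmetric matrix $C_m$ by

$$
a^TC_ma=\sum_{j=3}^m\|\partial_a\kappa_j\|^2 .
$$

This matrix suits normal groups. Other elliptical groups can contribute cumulants in every direction.

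The second matrix records which rotations preserve the moments. For a subspace $D$, let $\mathfrak{so}(D)$ be the space of skew-symmetric $p\times p$ matrices with range in $D$, with inner product $\frac12\operatorname{tr}(A_1^TA_2)$. Write $M_j(t)=E(t^TZ)^j$, and define a linear map on $\mathfrak{so}(\mathbb R^p)$ by

$$
\mathcal L(A)=\big((At)^T\nabla M_j(t)\big)_{j=3,\dots,m}.
$$

Let $\mathcal A_m$ be its null space, with orthonormal basis $A_1,A_2,\dots$, and set

$$
G_m=(p-1)I-\sum_l A_lA_l^T .\tag{2}
$$

The sum is a linear function of the orthogonal projection onto $\mathcal A_m$, so it does not depend on the basis. Computing $G_m$ takes one singular value decomposition and no nonlinear optimization. The idea of finding infinitesimal symmetries as a null space is used for manifolds by Cahill et al. [4], and Hagemeyer [7] looks for linear symmetries through moments.

A nonsingular affine transformation of $X$ replaces $Z$ by $OZ$ for some orthogonal $O$, and hence $G_m$ by $OG_mO^T$. The same holds for $C_m$. Both matrices therefore have the invariance property of $K$.

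## 3. The eigenvectors of the moment matrices and Fisher's subspace

Suppose that, with probability $\pi_i>0$,

$$
X=\mu_i+V^{1/2}Y_i,\qquad i=1,\dots,k.\tag{3}
$$

Here $V$ is positive definite, the $\mu_i$ are distinct, and $Y_i$ is spherically distributed with covariance matrix $c_iI$, $c_i>0$. The laws of the $Y_i$ are otherwise arbitrary, so proportional scatter matrices are included. We scale $V$ so that $\sum\pi_ic_i=1$.

Let $\delta_i=\Sigma^{-1/2}(\mu_i-\mu)$ and $\Delta=\langle\delta_1,\dots,\delta_k\rangle$. We say that the mixture has *type* $(k,q)$ if $\dim\Delta=q\ge1$. Fisher's subspace $\Phi$ is the span of the vectors $V^{-1}(\mu_i-\mu)$. We write $P_\Delta$ for the orthogonal projection onto $\Delta$.

### 3.1. Recovery under proportional scatter matrices

**Theorem 1.** *Let $X$ be a mixture (3) of type $(k,q)$ with finite moments of order $m$.*

*(a) If $p>2q$ and $m\ge m^*(k,q)$, then the smallest eigenvalue of $G_m$ is $q$ and its eigenspace is exactly $\Delta^\perp$. The other $q$ eigenvalues lie in $[p-q,\,p-1]$.*

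*(b) If $p\ge q+2$ and $m\ge2(k-q+1)$, then $G_m=qI+(p-q-1)P_\Delta$.*

*(c) If the groups are normal with a common covariance matrix, $p>q$ and $m\ge m^*(k,q)$, then the null space of $C_m$ is exactly $\Delta^\perp$.*

*In each case the $q$ leading eigenvectors span $\Delta$, and $\Phi=\Sigma^{-1/2}\Delta$.*

The informative eigenvalues of $K$ may lie above, below or at the uninformative one. In (a) and (b) they exceed it by at least one, whatever the weights, centres and radial laws.

The proof, in Appendices A and B, has two steps. We first evaluate the moments at complex vectors on which the within-group quadratic form vanishes, a device familiar from the theory of harmonic polynomials. This reduces each radial law to the positive number $c_i$. A direction missed by the moments then yields a polynomial identity on the centres, and the second step finds the least number of centres that can satisfy it.

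### 3.2. Sharpness

**Theorem 2.** *For all $k>q\ge1$ and $p>q$ there are two normal mixtures of type $(k,q)$, each with a common covariance matrix, that have the same moments up to order $m^*(k,q)-1$ and different Fisher subspaces.*

Say that order $m$ *identifies* $\Phi$ in a class if any two members with the same finite moments up to order $m$ have the same $\Phi$. Theorems 1 and 2 give the following.

**Corollary 1.** *The least order that identifies $\Phi$ is $m^*(k,q)$ in each of these classes:*

1. *the mixtures (3) of type $(k,q)$, when $p>2q$;*
2. *the normal mixtures of type $(k,q)$ with a common covariance matrix, when $p>q$.*

*In both classes, order four identifies $\Phi$ if and only if $k\le2q$, and order three does so if and only if $k=q+1\ge3$.*

The difference between the two ranges of $p$ is real.

**Proposition 1.** *Fix $d\ge1$. For every sufficiently large $q$, and $p=q+d$, there are two mixtures (3) of the same type $(k,q)$, with $k\le2q$, that have the same moments up to order four and different Fisher subspaces. Such a pair also exists for $(k,q,p)=(2,1,2)$.*

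Thus no fixed number of noise dimensions can replace the condition $p>2q$ in Theorem 1(a). The last pair shows that (a) can fail at $p=2q$ and that (b) can fail to identify $\Phi$ at $p=q+1$.

### 3.3. Consistency of the estimated eigenvectors

Given an independent sample of size $n$, let $\hat{\mathcal L}$ be the map $\mathcal L$ computed from the standardized sample. Define $\hat G_m$ by (2), taking as the $A_l$ the right singular vectors of $\hat{\mathcal L}$ with singular values at most $\tau_n$. Let $\hat\Delta$ be spanned by the eigenvectors of $\hat G_m$ whose eigenvalues exceed the smallest by more than $1/2$, and put $\hat\Phi=\hat\Sigma^{-1/2}\hat\Delta$. We measure the distance between subspaces by the norm of the difference of their orthogonal projections.

**Proposition 2.** *Fix a mixture satisfying the conditions of Theorem 1(a) or (b), with $E\|X\|^{2m}<\infty$. If $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$, then $P(\dim\hat\Phi=q)\to1$ and the distance from $\hat\Phi$ to $\Phi$ is $O_p(n^{-1/2})$.*

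The estimator uses $k$ and $q$ only through the requirement that $m$ be large enough.

When normal groups overlap heavily, $m^*$ also determines the worst-case sample size for any method, whether or not it uses moments.

**Proposition 3.** *Fix $p>q$, and let $m=m^*(k,q)$ and $\varepsilon_n\downarrow0$. Suppose the sample is drawn from $\varepsilon_nU+\xi$, where $U$ has a fixed law with $k$ atoms whose affine hull has dimension $q$, and $\xi\sim N(0,V_n)$ is independent of $U$. Assume that $V_n$ stays in a compact set of positive definite matrices.*

*(a) If $n\varepsilon_n^{2m}\to\infty$, an estimator that knows only $k$ and $q$ is consistent for $\Phi$.*

*(b) If $n\varepsilon_n^{2m}\to0$, there are two choices of $(U,V_n)$ such that no estimator is consistent under both.*

## 4. Some particular cases

Table 1 lists values of $m^*$. Its first row is the order $2k$ of [3,5].

**Table 1.** The order $m^*(k,q)$.

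| | $k=2$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $q=1$ | 4 | 6 | 8 | 10 | 12 | 14 | 16 | 18 | 20 |
| $q=2$ | | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
| $q=3$ | | | 3 | 4 | 4 | 5 | 5 | 6 | 7 |
| $q=4$ | | | | 3 | 4 | 4 | 4 | 5 | 5 |
| $q=5$ | | | | | 3 | 4 | 4 | 4 | 4 |

### 4.1. Affinely independent centres

For two normal groups with a common covariance matrix and $\pi_1\pi_2=1/6$, formula (6) of [12] gives $K=(p+2)I$. The kurtosis matrix then carries no information. In contrast, $G_4=I+(p-2)P_\Delta$ for every $p\ge3$.

More generally, let $q=k-1$. By Theorem 1(b), $G_4$ recovers Fisher's subspace for all weights and all radial laws with finite fourth moments, as soon as $p\ge k+1$. If $k\ge3$ and $p\ge2k-1$, Theorem 1(a) shows that $G_3$ is already enough.

### 4.2. Five groups in a plane

For $q=2$, the first value of $k$ with $m^*>4$ is five. Give the centres $(g,u)$ the following law: weight $1/4$ at each of $(\pm1,-1)$, weight $2/5$ at $(0,1)$, and weight $1/20$ at each of $(\pm\sqrt5,1)$. Up to order four, the moments are the same as if $g$ were standard normal and independent of $u$. With normal groups, these moments cannot distinguish the first coordinate from noise. The difference appears at order five, where $E(g^4u)=2$ instead of $0$.

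## 5. Discussion

The exact order for non-normal groups with $q<p\le2q$ remains open. Theorem 2 bounds it below by $m^*$, and Proposition 1 shows that it is sometimes larger. Theorem 1(b) bounds it above when $p\ge q+2$.

The matrix $G_m$ is not continuous in the moments, which is why its estimator needs a threshold. It also costs more to compute than $K$. We have not studied the finite-sample choice of $\tau_n$ or the case of growing $p$.

## Appendix A. The number of centres needed to hide a direction

For $r\ge1$ put

$$
N(2r,q)=qr+1,\qquad N(2r+1,q)=\min\{q(r+1),\,(q+1)r+1\}.
$$

The second quantity equals $qr+\min(q,r+1)$. Hence $N(m,q)$ is nondecreasing in $m\ge2$, and comparison with (1) gives

$$
m\ge m^*(k,q)\iff k<N(m,q).\tag{A.1}
$$

For polynomials $f$ and $Q$ we shall use

$$
f(\partial_s)\big[Q(s)e^{\delta^Ts}\big]_{s=0}=(Q(\partial)f)(\delta).\tag{A.2}
$$

Both sides equal $f(\partial_s)Q(\partial_\delta)e^{\delta^Ts}$ at $s=0$.

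The next lemma adapts the dimension count behind the classical lower bounds for cubature formulas [14].

**Lemma 1.** *Let $\delta_1,\dots,\delta_k$ be distinct points whose affine hull is a $q$-dimensional linear space $\Delta$. Let $0\ne v\in\Delta$, $\omega_i>0$, $b_i\in\mathbb R$ and $m\ge2$. If*

$$
\sum_i(b_i-\omega_iv^Ts)e^{\delta_i^Ts}=O(\|s\|^m)\quad\text{as } s\to0\text{ in }\Delta,
$$

*then $k\ge N(m,q)$.*

**Proof.** Choose linear coordinates $(g,u)\in\mathbb R\times\mathbb R^{q-1}$ on $\Delta$ with $\partial_v=\partial/\partial g$, and denote this derivative by a prime. Let $\mathcal I$ be the set of polynomials that vanish at all the $\delta_i$. By (A.2),

$$
\sum_i\omega_if'(\delta_i)=0\qquad\text{for all } f\in\mathcal I\text{ with }\deg f\le m-1.\tag{A.3}
$$

For $P\in\mathcal I$ and $f=PP'$, the sum in (A.3) is $\sum\omega_iP'(\delta_i)^2$. Therefore

$$
P\in\mathcal I\ \text{ and }\ \deg P+\deg P'\le m-1\quad\Longrightarrow\quad P'\in\mathcal I.\tag{A.4}
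$$

The points lie on parallel lines $u=u_1,\dots,u=u_L$, each containing at least one of them. The $u_l$ affinely span $\mathbb R^{q-1}$, so $L\ge q$. Let $h(j)$ be the dimension of the space of functions on $\{u_1,\dots,u_L\}$ given by polynomials of degree at most $j$. Then

$$
h(0)=1,\qquad h(1)=q,\qquad h(j+1)\ge\min\{L,\,h(j)+1\}.
$$

Indeed, if $h(j+1)=h(j)$, the space is closed under multiplication by the coordinates, and so contains all functions on these $L$ points. Choose an $h(j)$-dimensional space $H_j$ of polynomials in $u$ of degree at most $j$ on which restriction to the $u_l$ is injective.

*Even order, $m=2r$.* Consider the polynomials

$$
P=\sum_{j=0}^r g^j\varphi_j(u),\qquad \varphi_j\in H_{r-j}.
$$

They satisfy $\deg P\le r$ and $\deg P'\le r-1$. If $P\in\mathcal I$, repeated use of (A.4) puts every $g$-derivative of $P$ in $\mathcal I$. Then $P$ vanishes identically on each line, so $\varphi_j(u_l)=0$ for all $j$ and $l$, and $P=0$. Evaluation at the $k$ points is thus injective on this space, and

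$$
k\ge\sum_{j=0}^rh(j)\ge qr+1 .
$$

*Odd order, $m=2r+1$, with $L\ge q+2$.* We may now take $\varphi_0$ in $H_{r+1}$, because then $\deg P\le r+1$ and $\deg P'\le r-1$. The same argument gives

$$
k\ge h(r+1)+\sum_{j=0}^{r-1}h(j).
$$

For $r=1$ the right side is at least $q+2$. For $r\ge2$ it is at least $(q+2)+1+q+(r-2)(q+1)$. In both cases $k\ge(q+1)r+1$.

*Odd order, with $L=q$ or $L=q+1$.* Let line $l$ contain $n_l$ points, and let $P_l(g)$ be the monic polynomial of degree $n_l$ vanishing at their first coordinates. Let $\lambda_l(u)$ be a polynomial equal to one at $u_l$ and zero at the other $u_j$. Then $f_l=\lambda_lP_lP_l'$ belongs to $\mathcal I$. Its derivative equals $(P_l')^2>0$ at the points of line $l$ and vanishes at the other points. By (A.3), $\deg f_l>2r$.

If $L=q$, the $\lambda_l$ can be taken affine. Then $2n_l>2r$ for each $l$, so $k\ge q(r+1)$.

If $L=q+1$, then $h(2)=L$ and the $\lambda_l$ can be taken of degree at most two. We choose the last one so that $\sum\lambda_l=1$ identically. Now $2n_l+1>2r$, so $n_l\ge r$. Suppose that $n_l=r$ for every $l$. Then

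$$
\sum_lf_l=rg^{2r-1}+\sum_l\lambda_l\,\big(P_lP_l'-rg^{2r-1}\big)
$$

has degree at most $2r$. It belongs to $\mathcal I$ and has positive derivative at every point, which contradicts (A.3). Hence $k\ge(q+1)r+1$. □

## Appendix B. Proof of Theorem 1

Put $B=\sum\pi_i\delta_i\delta_i^T$ and $W=\Sigma^{-1/2}V\Sigma^{-1/2}$. The decomposition of $\Sigma$ into within-group and between-group parts gives $W=I-B$. Both $W$ and $B$ preserve $\Delta$ and are positive definite on it, and $W$ is the identity on $\Delta^\perp$. Since $V^{-1}(\mu_i-\mu)=\Sigma^{-1/2}W^{-1}\delta_i$, we have $\Phi=\Sigma^{-1/2}\Delta$, as in [12]. The affine hull of the $\delta_i$ is $\Delta$, because $\sum\pi_i\delta_i=0$.

In all three parts, $k<N(m,q)$. For (a) and (c) this is (A.1). For (b) it follows from

$$
N(2(k-q+1),q)-k=(q-1)(k-q)+1>0 .
$$

*Step 1: removing the radial laws.* In group $i$, $Z$ has the law of $\delta_i+W^{1/2}Y_i$. By sphericity,

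$$
\sum_{j\le m}\frac{E(t^TY_i)^j}{j!}=\psi_i(t^Tt)
$$

for a polynomial $\psi_i$ with $\psi_i(0)=1$ and $\psi_i'(0)=c_i/2$. The entire function

$$
M(t)=\sum_i\pi_ie^{\delta_i^Tt}\psi_i(t^TWt),\qquad t\in\mathbb C^p,
$$

has Taylor terms $M_j(t)/j!$ in degrees $j\le m$. Let $A\in\mathcal A_m$. Since $M_1=0$ and $M_2=t^Tt$, we have

$$
(At)^T\nabla M(t)=O(\|t\|^{m+1})\quad\text{as } t\to0\text{ in }\mathbb C^p .
$$

Fix a unit vector $\nu\in\Delta^\perp$, and for $s\in\Delta$ take

$$
t=s+\sqrt{-1}\,\sigma\nu,\qquad\sigma=(s^TWs)^{1/2}.
$$

Then $t^TWt=0$, $\delta_i^Tt=\delta_i^Ts$ and $t^TWAt=-s^TBAt$. Moreover, $\sigma/\|s\|$ is bounded above and away from zero. Hence

$$
\sum_i\pi_ie^{\delta_i^Ts}\big(\delta_i^TAt-c_is^TBAt\big)=O(\|s\|^{m+1}).\tag{B.1}
$$

*Step 2: no element of $\mathcal A_m$ mixes $\Delta$ with $\Delta^\perp$.* The law of $Z$ is invariant under every orthogonal matrix $O$ that fixes $\Delta$ pointwise; this is the symmetry used in [15]. It follows that $\mathcal A_m$ contains $\mathfrak{so}(\Delta^\perp)$ and is closed under $A\mapsto OAO^T$.

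Take $A\in\mathcal A_m$ and subtract its component in $\mathfrak{so}(\Delta^\perp)$. For a unit vector $\nu\in\Delta^\perp$ we then have $a=A\nu\in\Delta$. With $O=I-2\nu\nu^T$,

$$
\tfrac12(A-OAO^T)=a\nu^T-\nu a^T\in\mathcal A_m .
$$

This matrix sends $t$ to $\sqrt{-1}\,\sigma a-(a^Ts)\nu$. Substituting it in (B.1) and dividing by $\sqrt{-1}\,\sigma$ gives

$$
\sum_i\pi_ie^{\delta_i^Ts}\big(\delta_i^Ta-c_is^TBa\big)=O(\|s\|^{m}).\tag{B.2}
$$

If $a\ne0$, Lemma 1 applies with $v=Ba$ and $\omega_i=\pi_ic_i$. It gives $k\ge N(m,q)$, a contradiction. So $A\nu=0$ for every $\nu\in\Delta^\perp$, and

$$
\mathcal A_m=\mathfrak{so}(\Delta^\perp)\oplus\mathcal A',\qquad \mathcal A'\subset\mathfrak{so}(\Delta).
$$

*Step 3: part (a).* If $e_1,\dots,e_d$ is an orthonormal basis of a subspace $D$, the matrices $e_ie_j^T-e_je_i^T$, $i<j$, form an orthonormal basis of $\mathfrak{so}(D)$. For this basis, and hence for any orthonormal basis, $\sum A_lA_l^T=(d-1)P_D$.

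On $\Delta^\perp$, the matrix $G_m$ therefore acts as the scalar $(p-1)-(p-q-1)=q$. Extending an orthonormal basis of $\mathcal A'$ to one of $\mathfrak{so}(\Delta)$ shows that the contribution of $\mathcal A'$ to the sum in (2) lies between $0$ and $(q-1)P_\Delta$. The eigenvalues of $G_m$ on $\Delta$ thus lie in $[p-q,p-1]$. Since $p-q>q$, this proves (a).

*Step 4: part (b).* It suffices to show that $\mathcal A'=0$. Let $A\in\mathcal A'$, and let $S$ be the symmetric part of $BA$. Now $At=As$, so (B.1) and (A.2) give

$$
\sum_i\pi_i\Big\{(A^T\delta_i)^T\nabla f(\delta_i)-c_i\operatorname{tr}\big(S\,\nabla^2f(\delta_i)\big)\Big\}=0\tag{B.3}
$$

for every polynomial $f$ on $\Delta$ of degree at most $m$.

Call a nonconstant affine function $\ell$ on $\Delta$ *basic* if it vanishes at $q$ affinely independent centres. Such a function takes at most $k-q+1$ distinct values on the centres. Let $P$ be the monic polynomial with these values as simple roots, and take $f=P(\ell)^2$, which has degree at most $m$. At $\delta_i$ its gradient is zero and its Hessian is $2P'(\ell(\delta_i))^2\,\nabla\ell\,\nabla\ell^T$. So (B.3) gives

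$$
\nabla\ell^TS\,\nabla\ell=0\qquad\text{for every basic }\ell.\tag{B.4}
$$

Fix $i$. For each $j\ne i$, some basic function vanishes at $\delta_j$ but not at $\delta_i$: extend $\{\delta_i,\delta_j\}$ to an affine basis of centres and omit $\delta_i$. One such function vanishes at $q$ or more centres, and each remaining centre other than $\delta_i$ needs at most one more. Hence there is a product $R$ of at most $k-q$ basic functions that is nonzero at $\delta_i$ and vanishes at every other centre.

Take $f=QR^2$ with $\deg Q\le2$, so that $\deg f\le m$. At $\delta_j$, $j\ne i$, we have $\nabla f=0$ and $\nabla^2f=2Q\,\nabla R\,\nabla R^T$. There $\nabla R$ is a multiple, possibly zero, of the gradient of one basic factor. By (B.4), only the term $i$ remains in (B.3).

Since $R(\delta_i)\ne0$, we can choose $Q$ so that $\nabla f(\delta_i)=A^T\delta_i$ and $\nabla^2f(\delta_i)=0$. This gives $A^T\delta_i=0$. As $i$ was arbitrary, $A=0$.

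*Step 5: part (c).* Here

$$
\log Ee^{t^TZ}=\tfrac12t^TWt+\log\Lambda(t),\qquad \Lambda(t)=\sum_i\pi_ie^{\delta_i^Tt}.
$$

For $j\ge3$, $\kappa_j(t)$ therefore depends only on $P_\Delta t$, and $C_m$ vanishes on $\Delta^\perp$. If $a\in\Delta$ and $a^TC_ma=0$, then $\partial_a\log\Lambda(s)=s^TBa+O(\|s\|^m)$. Multiplying by $\Lambda(s)$ gives (B.2) with $c_i=1$, and Lemma 1 forces $a=0$. □

## Appendix C. Mixtures with matching moments

**Proof of Theorem 2.** Put $m=m^*(k,q)-1\ge2$ and $r=\lfloor m/2\rfloor$. By (A.1), $k\ge N(m,q)$.

We first modify the Gauss–Hermite rule through its Jacobi matrix [6]. For $\ell\ge r+1$ and $\tau>0$, let $J$ be the $\ell\times\ell$ symmetric tridiagonal matrix with zero diagonal, $J_{r,r+1}=\sqrt{\tau r}$, and $J_{j,j+1}=\sqrt j$ for $j\ne r$. Its spectral measure at the first coordinate vector, denoted $\gamma(\ell,\tau)$, has exactly $\ell$ atoms. Define $\gamma(r,0)$ in the same way from the leading $r\times r$ block. It has $r$ atoms.

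The $j$th moment of each measure is $(J^j)_{11}$, a weighted sum over closed paths of length $j$ starting at $1$. By the Hermite recurrence, the infinite matrix with $\tau=1$ gives the standard normal moments. There are no closed paths of odd length. The edge from $r$ to $r+1$ is used by no closed path shorter than $2r$, and by exactly one of length $2r$, whose weight is $\tau\,r!$. Thus, up to order $2r+1$, these measures have the standard normal moments, except that the moment of order $2r$ is increased by $(\tau-1)r!$.

Let $u_1,\dots,u_q$ be the vertices of a simplex in $\mathbb R^{q-1}$ with centroid $u_0=0$. Let $u$ be uniform on the points $u_l$ used below. Given $u=u_l$, let $g$ have the stated law, and call its second parameter $\tau_l$.

1. If $m=2r$, use $\gamma(r,0)$ at $u_1,\dots,u_{q-1}$ and $\gamma(k-(q-1)r,\,q)$ at $u_q$.
2. If $m=2r+1$ and $k\ge q(r+1)$, use $\gamma(n_l,1)$ at $u_l$ for $l=1,\dots,q$, where $n_l\ge r+1$ and $\sum n_l=k$.
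3. If $m=2r+1$ and $(q+1)r+1\le k<q(r+1)$, which forces $q\ge2$, use $\gamma(r,0)$ at $u_1,\dots,u_q$ and $\gamma(k-qr,\,q+1)$ at $u_0$.

In each case $(g,u)$ has mean zero and exactly $k$ atoms, which affinely span $\mathbb R^q$. Also, $\sum_l(\tau_l-1)\varphi(u_l)=0$ for every polynomial $\varphi$ of degree at most $m-2r$. Hence, up to order $m$, the moments of $(g,u)$ are unchanged if $g$ is replaced by an independent standard normal variable.

Let $T=(g,u,\zeta,0,\dots,0)\in\mathbb R^p$, where $\zeta$ is an independent standard normal variable. Let $\tilde T$ be $T$ with coordinates $1$ and $q+1$ exchanged. Then $T$ and $\tilde T$ have the same moments up to order $m$. For $\varepsilon>0$ and an independent $\xi_0\sim N(0,I)$, so do

$$
X=\varepsilon T+\xi_0\qquad\text{and}\qquad\tilde X=\varepsilon\tilde T+\xi_0.\tag{C.1}
$$

The vector $X$ is a normal mixture of type $(k,q)$ with common covariance matrix $I+\varepsilon^2e_{q+1}e_{q+1}^T$, where $e_1,\dots,e_p$ are the coordinate vectors. Its Fisher subspace is $\langle e_1,\dots,e_q\rangle$. The vector $\tilde X$ is a mixture of the same kind, with Fisher subspace $\langle e_2,\dots,e_{q+1}\rangle$. □

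**Proof of Proposition 1.** Let $q>d$ and write $t=(x,y,z)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{q-d}$. By Carathéodory's theorem, there is a random vector $\Theta$ with finitely many values, say $k_0$, whose moments up to order four are those of the uniform law on the unit sphere of $\mathbb R^d$. Let $\Xi$ be uniform on the vertices of a centred regular simplex in $\mathbb R^{q-d}$.

Fix $\rho$ with $d/(d+2)<\rho<1$, and for $0<b<1$ put

$$
\theta=\frac{d}{\rho(d+2)}<1,\qquad \eta=\frac{b(1-\theta)}{2-b}.
$$

Let $U=(\sqrt{bd/\rho}\,\Theta,0,0)$ with probability $\rho$, and $U=(0,0,\Xi)$ otherwise. Then $t^TU$ has mean zero and variance $b\|x\|^2+\beta\|z\|^2$ for some $\beta>0$. Its third cumulant depends only on $z$, and its fourth cumulant is

$$
-3(1-\theta)b^2\|x\|^4-6b\beta\|x\|^2\|z\|^2+(\text{a function of } z).
$$

Let $\xi$ be an independent centred elliptical vector such that $t^T\xi$ has variance

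$$
w=(1-b)\|x\|^2+\|y\|^2+(\beta/\eta)\|z\|^2
$$

and fourth cumulant $-3\eta w^2$. For small $b$ such a law exists and has a density. It is a mixture of the normal law and the uniform law on a solid ellipsoid with the same covariance matrix, since the latter has negative excess kurtosis.

Put $X=U+\xi$. The variance of $t^TX$ is $\|x\|^2+\|y\|^2$ plus a function of $z$, and its third cumulant depends only on $z$. Since $(1-\theta)b^2+\eta(1-b)^2=\eta$, its fourth cumulant is

$$
-3\eta\big(\|x\|^4+\|y\|^4\big)-6\eta(1-b)\|x\|^2\|y\|^2-6\beta\big(\|x\|^2+\|y\|^2\big)\|z\|^2+(\text{a function of } z).
$$

Exchanging the first two blocks of coordinates therefore preserves the moments up to order four. It moves Fisher's subspace from $\{y=0\}$ to $\{x=0\}$. The mixture has type $(k,q)$ with $k=k_0+q-d+1$, and $k\le2q$ for large $q$.

For $(k,q,p)=(2,1,2)$, take $d=1$, $\Theta=\pm1$ and $\rho=1$, and omit $z$. □

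## Appendix D. Proofs of the estimation results

**Proof of Proposition 2.** The entries of $\mathcal L$ are smooth functions of the moments of $X$ up to order $m$, so $\|\hat{\mathcal L}-\mathcal L\|=O_p(n^{-1/2})$. By Weyl's inequality, with probability tending to one exactly $\dim\mathcal A_m$ singular values of $\hat{\mathcal L}$ are at most $\tau_n$.

The total eigenprojection for an isolated group of eigenvalues of a symmetric matrix is locally Lipschitz in the matrix [8]. Applied to the zero eigenvalue of $\mathcal L^T\mathcal L$, this shows that the projection onto $\mathcal A_m$ is estimated with error $O_p(n^{-1/2})$. Since $G_m$ is an affine function of that projection, $\|\hat G_m-G_m\|=O_p(n^{-1/2})$.

By Theorem 1, the eigenvalues of $G_m$ on $\Delta$ exceed the common eigenvalue on $\Delta^\perp$ by at least one. So $P(\dim\hat\Delta=q)\to1$, and the same perturbation result shows that $\hat\Delta$ is within $O_p(n^{-1/2})$ of $\Delta$. The claim follows because $\hat\Sigma^{-1/2}-\Sigma^{-1/2}=O_p(n^{-1/2})$. □

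**Proof of Proposition 3.** Write $\varepsilon=\varepsilon_n$, and assume $\varepsilon\le1$.

(a) Let $D$ be the span of the differences of the atoms of $U$, so that $\Phi=\Sigma^{-1}D$. Let $F_\varepsilon$ be the linear map that sends $a$ to the derivatives along $a$ of the cumulants of $t^TX$ of orders $3,\dots,m$. The cumulant of order $j$ is $\varepsilon^j$ times that of $t^TU$.

By Theorem 1(c), expressed in the original variables, $F_\varepsilon$ has null space $D^\perp$. Also $\|F_\varepsilon a\|\ge\varepsilon^m\|F_1a\|$. Its $q$th largest singular value is therefore at least $c\,\varepsilon^m$ for a constant $c>0$.

All moments of $X$ are bounded in $n$, so the sample version $\hat F$ satisfies $\|\hat F-F_\varepsilon\|=O_p(n^{-1/2})$. Let $\hat D$ be spanned by its $q$ leading right singular vectors, and let $\hat\sigma_q$ be its $q$th largest singular value. With probability tending to one, $\hat\sigma_q\ge c\,\varepsilon^m/2$. Every unit vector $a\in\hat D$ then equals $\hat F^Ty$ for some $y$ with $\|y\|\le1/\hat\sigma_q$. Hence

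$$
\|P_{D^\perp}a\|\le\|\hat F-F_\varepsilon\|/\hat\sigma_q=O_p(n^{-1/2}\varepsilon^{-m}),
$$

and $\hat\Sigma^{-1}\hat D$ is consistent.

(b) We apply the standard moment-matching bound (see [16]) to the pair (C.1), whose moments agree up to order $m-1$. Let $f$ and $\tilde f$ be their densities, and let $\phi$ be the standard normal density. Since $ET=0$, Jensen's inequality gives

$$
\frac{f(x)}{\phi(x)}=E\exp\big(\varepsilon x^TT-\tfrac12\varepsilon^2\|T\|^2\big)\ge\exp\big(-\tfrac12\varepsilon^2E\|T\|^2\big).
$$

Next, use $\int\phi(x-a)\phi(x-b)/\phi(x)\,dx=e^{a^Tb}$ and expand the exponential. For small $\varepsilon$,

$$
\int\frac{(f-\tilde f)^2}{\phi}=\sum_{j\ge m}\frac{\varepsilon^{2j}}{j!}\big\|ET^{\otimes j}-E\tilde T^{\otimes j}\big\|^2\le4\sum_{j\ge m}\frac{\varepsilon^{2j}E\|T\|^{2j}}{j!}=O(\varepsilon^{2m}).
$$

The expansion and the last bound are justified by $E\exp(\|T\|^2/4)<\infty$.

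The two displays give $\int(f-\tilde f)^2/f=O(\varepsilon^{2m})$. The Kullback–Leibler divergence between the laws of the two samples is then $O(n\varepsilon^{2m})\to0$, so their total variation distance tends to zero. Their Fisher subspaces are fixed and different. By the two-point argument [9], no estimator is consistent under both. □
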